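\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs,array}
\usepackage[margin=0.9in]{geometry}
\usepackage{microtype,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}\newcommand{\Q}{\mathbb Q}\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}\newcommand{\one}{\mathbf1}
\newcommand{\OPT}{\operatorname{OPT}}\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Inf}{\operatorname{Inf}}\newcommand{\gap}{\operatorname{gap}}
\numberwithin{equation}{section}
\title{A Regular-Subgraph Dichotomy for\\Matroid-Constrained Coverage Approximation}
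\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-1.2em}
\begin{abstract}
We study weighted coverage of a hypergraph with edges of size at most $k$ by a set that is independent in a matroid. Pipage rounding attains the factor $\alpha_k=1-(1-1/k)^k$, which is $3/4$ for graphs. We determine which classes of transversal presentations allow a better constant. Let $\mathcal H$ be a class of bipartite graphs closed under subgraphs and disjoint unions. If, for some $d$, the class contains no $d$-regular graph, then a randomized polynomial-time algorithm attains $\alpha_k+\delta$ for a constant $\delta>0$. Otherwise every factor $\alpha_k+\varepsilon$ is Unique-Games-hard. The same criterion classifies rational $\{0,\pm1\}$ matrices by their supports. When every element has degree at most $d$, the approximation threshold is $\alpha_k+d^{-\Theta(1)}$. The algorithm attaches a stable polynomial to the matroid and reads the covariance of a random basis as a flow network. Every flow in this network is a feasible perturbation, and the direction to an unknown optimum is close to a flow of bounded congestion. The method also applies to all laminar matroids. For the matroids it handles, it strictly improves a recent spectral guarantee, including the factor $5/6$ on bipartite graphs of gap $1/2$. The improvements are small constants and have not been optimized.
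\end{abstract}

\section{Introduction and prior work}
An edge of a hypergraph is covered when at least one of its elements is selected. The task is to cover the largest weight with an independent set of a given matroid. For edges of size at most $k$, pipage rounding gives the factor
\[
 \alpha_k=1-(1-1/k)^k
\]
under every matroid~\cite{AS04,CCPV11}. For graphs this is $3/4$~\cite{HS23}. Rezazadeh~\cite{R26a} asked when the graph and the matroid allow more, and obtained a better factor under a spectral hypothesis. We leave the hypergraph arbitrary and ask which matroids allow more.

The pipage analysis is tight only when the fractional solution is close to $1/k$ on the edges that matter. At such a point the multilinear objective curves upward in the direction of an optimal set. The difficulty is to find a direction of this kind along which one can move a constant distance, both ways, inside the matroid polytope. The analysis in~\cite{R26a} describes feasible directions by their linear span. We also need to know how far each direction extends.

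That information comes from a random basis. If its generating polynomial is stable, its covariance matrix is the Laplacian of a weighted graph. We show that the net demand of any flow in this graph can be added to the mean without losing feasibility. After a suitable reweighting of the bases, almost all of the direction to the optimum can be routed with bounded congestion. A semidefinite program over the flows then finds an improving direction.

\subsection{Result preview and algorithmic scope}
A transversal matroid is presented by a bipartite graph between elements and slots. Its independent sets are the sets of elements that can be matched to slots. Call a class of presentations \emph{monotone} if it is closed under isomorphism, subgraphs, and disjoint unions. Theorem~\ref{thm:dichotomy} gives, for every monotone class $\mathcal H$ and every $k\ge2$, the criterion
\[
 \boxed{\ \alpha_k\text{ can be beaten by a constant}
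 \iff \text{for some $d$, no graph in $\mathcal H$ is $d$-regular.}\ }
\]
The positive direction is an unconditional algorithm. The negative direction is a reduction from Unique Games~\cite{Khot02}; a recent preprint~\cite{UGT26} proves the corresponding gap problem NP-hard. Corollary~\ref{cor:rate} shows that the best improvement is polynomially small in the element degree, with bounds in both directions.

The algorithm is more general than the classification. Theorem~\ref{thm:model} attains $\alpha_k+e^{-O(\vartheta)}$ for any matroid supplied with stable polynomials of \emph{defect} at most $\vartheta$ per element. Laminar matroids of arbitrary depth have $\vartheta\le5$. Theorem~\ref{thm:spectral} adds a gain of the same form to the spectral factor of~\cite{R26a}.

\subsection{What is inherited and what is claimed}
For graphs under one cardinality constraint, semidefinite programming beats $3/4$~\cite{FL01}. The best factor is about $0.929$~\cite{RT12,Man19}, with matching Unique Games hardness~\cite{AS19}. Makarychev, Pittu, and Vakilian~\cite{MPV25} extend that rounding method, for Max-Cut, to a constant number of cardinality constraints. These algorithms repair a few global counts after rounding. A matroid can have linearly many tight constraints.

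Huang and Sellier~\cite{HS23} give approximation schemes for partition, laminar, and transversal matroids, in time exponential in the rank. Rezazadeh~\cite{R26b} shows that a natural moment lift retains the gap $3/4$. Our algorithm is compared directly with an integral optimum, so such a gap does not obstruct it.

Most tools below are established. Stability of matching and determinantal polynomials is developed by Choe, Oxley, Sokal, and Wagner~\cite{COSW04}, and its probabilistic consequences by Borcea, Br\"and\'en, and Liggett~\cite{BBL09}. Oveis Gharan, Saberi, and Singh~\cite{OSS11} used such distributions to pass a classical approximation barrier. Straszak and Vishnoi~\cite{SV17} use the unbalance of a representation, which is close to the coefficient ratio in Lemma~\ref{lem:ratio}. The idea that bounded integer determinants leave few nearly degenerate directions goes back to L\"uck~\cite{Luck94}. Our quadratic subroutine is that of Charikar and Wirth~\cite{CW04}, derandomized as in~\cite{AN06}.

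The reduction follows the long-code scheme of~\cite{KKMO07}. Using the geometry of a feasible set to separate coordinate functions from spread-out functions appears in~\cite{BRS17,BLN21}. The extremal input is a theorem of Pyber, R\"odl, and Szemer\'edi~\cite{PRS95}, later sharpened by Janzer and Sudakov~\cite{JS23}. The contribution claimed here is the classification, its quantitative form, and the defect criterion behind them.

\paragraph{A sparsity distinction.}
Neither average degree nor girth decides the question. There are bipartite graphs of unbounded average degree with no $3$-regular subgraph~\cite{PRS95}, and they fall on the algorithmic side. Regular bipartite graphs exist with any degree and arbitrarily large girth. Hence presentations of girth at least any fixed number fall on the hard side.

Section~\ref{sec:problem} states the guarantee for a supplied model, and Sections~\ref{sec:flows}--\ref{sec:coverage} prove it. Section~\ref{sec:models} builds the models. Section~\ref{sec:hardness} proves hardness and assembles the dichotomy. Section~\ref{sec:consequences} treats laminar matroids and spectral certificates. Appendix~\ref{app:precision} contains the quadratic subroutine and the precision analysis.

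\section{Problem and the supplied-model guarantee}\label{sec:problem}
We first isolate the property of a matroid that the algorithm uses. Later sections derive it from a presentation.

Fix $k\ge2$. Let $M$ be a matroid on an $n$-element set $V$, with an independence oracle, rank function $r$, independence polytope $P(M)$, and base polytope $B(M)$. Write $x(S)=\sum_{i\in S}x_i$. Vectors indexed by a subset of $V$ are extended by zero.

An instance of \emph{$k$-coverage} has a family $E$ of subsets of $V$, each of size at most $k$, with nonnegative rational weights $w_e$. Edges of size one are individual rewards. Put
\[
 f(S)=\sum_{e:\,e\cap S\ne\varnothing}w_e,\qquad
 F(x)=\sum_{e\in E}w_e\Bigl(1-\prod_{i\in e}(1-x_i)\Bigr),\qquad b_i=f(\{i\}),
\]
and let $\OPT$ be the maximum of $f$ over independent sets. Pipage rounding converts any rational $x\in P(M)$, in deterministic polynomial time, into an independent set $S$ with $f(S)\ge F(x)$~\cite{CCPV11}. It therefore suffices to find a good fractional point.

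A polynomial is \emph{stable} if it does not vanish when all its variables lie in the open upper half-plane. A \emph{model} of a matroid $N$ is a stable polynomial
\[
 p(t)=\sum_{B\text{ basis of }N}a_B\prod_{i\in B}t_i,\qquad a_B>0 .
\]
A \emph{field} is a real vector $\theta$ indexed by the elements. It defines a random basis with probabilities proportional to $a_Be^{\theta(B)}$. Let $x(\theta)$ be the mean of its indicator vector. The \emph{defect} of the model is
\begin{equation}\label{eq:defect}
 \Delta(p)=\sup_{\theta}\ \max_{B}\ \theta^\top\bigl(\one_B-x(\theta)\bigr).
\end{equation}
It measures how much $\theta$-weight the random basis loses against the best basis.

For $\vartheta\ge1$, call $M$ \emph{$\vartheta$-modelled} if the following holds for all $Y\subseteq X\subseteq V$. The minor $(M|X)/Y$ has a model of defect at most $\vartheta|X|$, and a supplied procedure evaluates this model at nonnegative rational points. For relative error $\xi$, the procedure takes time polynomial in the input length and $1/\xi$. It may be randomized.

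\begin{table}[ht]\centering\small
\begin{tabular}{@{}p{0.17\linewidth}p{0.72\linewidth}@{}}\toprule
Symbol & Meaning\\\midrule
$k,\alpha_k$ & Largest edge size and the pipage factor\\
$F,G$ & Multilinear coverage and a concave function used to guide the search\\
$\theta,x(\theta)$ & A field and the mean of the corresponding random basis\\
$c,Z(c)$ & Covariance graph and the set of demands it can route\\
$\vartheta$ & Defect per element\\
$\delta,\sigma$ & Target improvement and an internal tolerance of order $\sqrt\delta$\\\bottomrule
\end{tabular}
\caption{Notation for the algorithm. The coverage hypergraph, the presentation, and the covariance graph are three different objects.}
\end{table}

\begin{theorem}[Supplied-model approximation]\label{thm:model}
For every $k\ge2$ there is a constant $C_k$ with the following property. For each fixed $\vartheta\ge1$, a polynomial-time algorithm for $k$-coverage under $\vartheta$-modelled matroids returns an independent set $S$ with
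\[
 f(S)\ge\bigl(\alpha_k+e^{-C_k\vartheta}\bigr)\OPT .
\]
It is deterministic if the evaluation procedure is, and otherwise succeeds with high probability.
\end{theorem}

\subsection{Removing loops and light elements}\label{sec:light}
Let $\delta>0$ be a small constant, fixed later. Delete the loops from $M$ and from the edges containing them. Now $b_{\max}=\max_ib_i\le\OPT$, and we may assume $b_{\max}>0$. Delete in the same way every element with $b_i<\delta b_{\max}/(4n)$. The surviving values $b_i$ do not change, and the optimum decreases by at most $\delta\OPT/4$. All remaining $b_i$ are within a polynomial factor of one another.

\section{Covariance flows and feasible directions}\label{sec:flows}
This section compares the base polytope with a set of flows, once from inside and once from outside. Fix a model $p$ of a matroid $N$ on $U$ and a field $\theta$. Let $\mathbf B$ be the random basis and $x=x(\theta)$. Here $r$ is the rank function of $N$.

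We use two consequences of stability~\cite{BBL09}. First,
\[
 c_{ij}=-\Cov\bigl(\one[i\in\mathbf B],\one[j\in\mathbf B]\bigr)\ge0\qquad(i\ne j).
\]
Second, the generating polynomial of $|\mathbf B\cap S|$ is real-rooted. Its degree is $r(S)$, so $|\mathbf B\cap S|$ is distributed as a sum of $r(S)$ independent Bernoulli variables. Denote their means by $q_l$. Since $|\mathbf B|$ is constant,
\begin{equation}\label{eq:cut}
 c(\partial S):=\sum_{i\in S,\,j\notin S}c_{ij}=\Var|\mathbf B\cap S|=\sum_{l=1}^{r(S)}q_l(1-q_l).
\end{equation}
In particular, every weighted degree of $c$ is at most $1/4$. With $e_i$ denoting a coordinate vector, define
\[
 Z(c)=\Bigl\{\sum_{i<j}u_{ij}c_{ij}(e_i-e_j):\ -1\le u_{ij}\le1\Bigr\}.
\]
These are the demands that can be routed with edge capacities $c$. The set is symmetric about the origin.

The variance of a count never exceeds the slack in its rank inequality. This makes every flow feasible.

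\begin{lemma}[Every flow is feasible]\label{lem:inner}
We have $x+Z(c)\subseteq B(N)$.
\end{lemma}
\begin{proof}
For $z\in Z(c)$, equation~\eqref{eq:cut} gives $z(S)\le c(\partial S)\le\sum_l(1-q_l)=r(S)-x(S)$. Also $z(U)=0$. These conditions describe the base polytope.
\end{proof}

The converse holds approximately for bases of nearly maximum field weight. Put $\gap(B)=\max_{B'}\theta(B')-\theta(B)$, with the maximum taken over bases.

\begin{lemma}[A good basis is almost a flow]\label{lem:outer}
For every basis $B$ and every $t>0$, there is $z\in e^tZ(c)\cap[-1,1]^U$ with
\[
 \|\one_B-x-z\|_1\le\frac{2(\Delta(p)+\gap(B))}{t}.
\]
\end{lemma}
\begin{proof}
Put $h=\one_B-x$ and $\beta=(\Delta(p)+\gap(B))/t$. Fix $S\subseteq U$ and let $x'=x(\theta+t\one_S)$. The added field replaces each $q_l$ by $q_le^t/(1-q_l+q_le^t)$, an increase of at most $e^tq_l(1-q_l)$. Thus $x'(S)-x(S)\le e^tc(\partial S)$. Definition~\eqref{eq:defect}, applied to $\theta+t\one_S$, gives
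\[
 t\bigl(|B\cap S|-x'(S)\bigr)\le\Delta(p)+\theta^\top x'-\theta(B)\le t\beta .
\]
Therefore $h(S)\le e^tc(\partial S)+\beta$ for every $S$.

Give the edges capacities $e^tc_{ij}$. Join a source to each $i$ with capacity $h_i^+$, and join each $i$ to a sink with capacity $h_i^-$. Note that $h^+(U)=h^-(U)$. The cut with $S$ on the source side has capacity
\[
 h^+(U)-h(S)+e^tc(\partial S)\ge h^+(U)-\beta .
\]
Take a maximum flow, and let $z_i$ be its value on the source arc at $i$ minus its value on the sink arc at $i$. Then $z\in e^tZ(c)$, each $z_i$ lies between $0$ and $h_i$, and $\|h-z\|_1\le2\beta$.
\end{proof}

\section{Field selection and the second-order step}\label{sec:field}
Lemma~\ref{lem:outer} is useful only when the unknown optimum has small gap. We arrange this by making the field proportional to the gradient of a concave objective at its own mean. The important feature of the next statement is that the congestion in~\eqref{eq:located} does not grow as the tolerance $\sigma$ tends to zero. Write $\|z\|_\pi=\sum_i\pi_i|z_i|$.

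\begin{proposition}[Locating a nearly optimal set]\label{prop:field}
Let $M$ be $\vartheta$-modelled, $U\subseteq V$, $\pi\in\Q_{>0}^U$, and $W=\pi(U)$. Fix rationals $L\ge1$ and $\sigma\in(0,1]$. Let $G$ be a rational polynomial of bounded degree with $-L\diag(\pi)\preceq\nabla^2G\preceq0$ on $[0,1]^U$. Suppose an independent set $I\subseteq U$, not known to the algorithm, satisfies
\begin{equation}\label{eq:promise}
 G(\one_I)\ge\max_{P(M|U)}G-\sigma^2W,\qquad \|\nabla G(\one_I)-\pi\|_1\le\sigma W.
\end{equation}
In time polynomial in the input length and $W/\min_i\pi_i$, one can specify a list of pairs $(x,c)$. Each is the mean and covariance graph of a product of models under a field, and satisfies $x+Z(c)\subseteq P(M|U)$. For one pair,
\begin{equation}\label{eq:value}
 G(x)\ge G(\one_I)-O(\vartheta\sigma W),
\end{equation}
and for every $t>0$ some $z\in e^tZ(c)\cap[-1,1]^U$ satisfies
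\begin{equation}\label{eq:located}
 \|\one_I-x-z\|_\pi=O\bigl((\sigma+\vartheta/t)W\bigr).
\end{equation}
The implied constants depend only on $L$.
\end{proposition}
\begin{proof}
\emph{Separating the weight scales.}
For an independent $J\subseteq U$, move from $\one_I$ by $\sigma(\one_J-\one_I)$. By~\eqref{eq:promise} and the Hessian bound,
\[
 \sigma^2W\ge\sigma\bigl(\pi(J)-\pi(I)-\sigma W\bigr)-L\sigma^2W/2 .
\]
So $I$ is within $O(\sigma W)$ of the maximum $\pi$-weight. Let $X(s)=\{i\in U:\pi_i\ge s\}$ and $\phi(s)=r(X(s))-|I\cap X(s)|\ge0$. The greedy formula for the maximum weight gives
\[
 \int_1^2\sum_{j\in\Z}2^j\phi(\omega2^j)\,d\omega=\int_0^\infty\phi(s)\,ds=O(\sigma W).
\]
Fix $\omega\in[1,2)$ for which the sum is $O(\sigma W)$, and put $X_j=X(\omega2^j)$ and $\phi_j=\phi(\omega2^j)$. At most $n+1$ sequences $(X_j)$ arise as $\omega$ varies, and the algorithm tries all of them.

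Let $U_j=X_j\setminus X_{j+1}$ and $N_j=(M|X_j)/X_{j+1}$, ignoring empty $U_j$. Every basis of $N=\bigoplus_jN_j$ is a basis of $M|U$. Set $\beta_i=2^j$ for $i\in U_j$. Then
\begin{equation}\label{eq:scales}
 \beta_i\le\pi_i<4\beta_i,\qquad \sum_j2^j|X_j|\le2W.
\end{equation}
The rank of $I\cap U_j$ in $N_j$ is at least $|I\cap X_j|-r(X_{j+1})$. This number equals both $|I\cap U_j|-\phi_{j+1}$ and $\operatorname{rank}(N_j)-\phi_j$. Removing at most $\phi_{j+1}$ elements and adding at most $\phi_j$ thus turns $I\cap U_j$ into a basis $B_j$ of $N_j$. The union $B$ of these bases satisfies
\begin{equation}\label{eq:nearbasis}
 \|\one_B-\one_I\|_\pi=O(\sigma W),\qquad G(\one_B)\ge G(\one_I)-O(\sigma W).
\end{equation}
The second bound follows from the first by expanding $G$ at $\one_I$.

\emph{Matching the field to the gradient.}
Let $p_j$ be the supplied model of $N_j$, and let $x(\theta)$ be the mean for the product of these models. Write $\langle y,v\rangle=\sum_i\beta_iy_iv_i$ and $|y|^2=\langle y,y\rangle$. Define
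\[
 \Phi(\theta)=\sum_j2^j\ln p_j(e^\theta),\qquad
 \Psi(y)=\inf_\theta\bigl\{\Phi(\theta)-\langle\theta,y\rangle\bigr\}.
\]
The function $\Psi$ is finite and concave on $B(N)$. At $v=x(\theta)$ its infimum is attained by $\theta$. Each covariance matrix is a Laplacian with degrees at most $1/4$, so its norm is at most $1/2$. Hence $\Phi(\theta+h)\le\Phi(\theta)+\langle h,v\rangle+|h|^2/4$. Taking $h=2(y-v)$ in the definition of $\Psi(y)$ gives
\begin{equation}\label{eq:strong}
 \Psi(y)\le\Psi(v)+\langle\theta,v-y\rangle-|v-y|^2 .
\end{equation}

Start at $y=x(0)$, which maximizes $\Psi$ by~\eqref{eq:strong}. In each step choose a rational field with
\begin{equation}\label{eq:choose}
 \Bigl|\theta_i-\frac{\partial_iG(y)}{\sigma\beta_i}\Bigr|\le\frac{\sigma^2}4\qquad(i\in U).
\end{equation}
Add its mean $v=x(\theta)$ and its covariance graph to the list. Then replace $y$ by $y+\gamma(v-y)$, where $\gamma=\sigma/(4L)$. Lemma~\ref{lem:inner} gives the feasibility claim for every listed pair.

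In one step, $G$ increases by at least $\gamma\nabla G(y)^\top(v-y)-\gamma\sigma|v-y|^2/2$. By concavity and~\eqref{eq:strong}, $\Psi$ increases by at least $\gamma|v-y|^2-\gamma\langle\theta,v-y\rangle$. With~\eqref{eq:choose}, the increase of $G+\sigma\Psi$ is at least
\[
 \gamma\sigma\bigl(|v-y|^2/2-\sigma^2W/4\bigr).
\]
The total increase is $O(W)$, because $\Psi$ starts at its maximum and $G$ varies by $O(W)$ on the cube. So one of the first $O(\sigma^{-4})$ steps has $|v-y|^2\le\sigma^2W$. Let $\theta$ and $(x,c)$ come from that step, with $x=v$. The Hessian bound and Cauchy--Schwarz give $\|\nabla G(x)-\nabla G(y)\|_1\le2L\sigma W$. Consequently
\begin{equation}\label{eq:fixed}
 \sum_i|\sigma\beta_i\theta_i-\partial_iG(x)|=O(\sigma W).
\end{equation}

\emph{Bounding the gaps.}
Use the definition of the defect, then~\eqref{eq:scales} and~\eqref{eq:fixed}, and finally concavity of $G$:
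\begin{align*}
 0\le\sigma\sum_j2^j\gap(B_j)
 &\le\sigma\sum_j2^j\Delta(p_j)+\sigma\langle\theta,x-\one_B\rangle\\
 &\le O(\vartheta\sigma W)+\nabla G(x)^\top(x-\one_B)\\
 &\le O(\vartheta\sigma W)+G(x)-G(\one_B).
\end{align*}
Together with~\eqref{eq:nearbasis}, this proves~\eqref{eq:value}. On the other hand, $G(x)-G(\one_B)\le O(\sigma W)$ by~\eqref{eq:promise} and~\eqref{eq:nearbasis}. Dividing by $\sigma$ yields $\sum_j2^j\gap(B_j)=O(\vartheta W)$. Apply Lemma~\ref{lem:outer} to each $N_j$ and add the errors using~\eqref{eq:scales}. With~\eqref{eq:nearbasis}, this proves~\eqref{eq:located}.
\end{proof}

The set $Z(c)$ is a linear image of a cube, so a quadratic form can be optimized over it by semidefinite programming. Its symmetry removes the first-order term of $F$.

\begin{lemma}[Second-order improvement]\label{lem:step}
In Proposition~\ref{prop:field}, let $(x,c)$ be the pair satisfying~\eqref{eq:value} and~\eqref{eq:located}. Suppose that, for a constant $\kappa\in(0,1]$,
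\[
 \kappa b_i\le\pi_i\le b_i\quad(i\in U),\qquad
 (\one_I-x)^\top\nabla^2F(x)(\one_I-x)\ge\kappa\,b(U).
\]
There are $\sigma_0,C>0$, depending only on $k,L,\kappa$, such that for $\sigma\le\sigma_0$ one can find in polynomial time a point $x'\in P(M)$ with
\[
 F(x')\ge F(x)+e^{-C\vartheta}b(U).
\]
\end{lemma}
\begin{proof}
The absolute values in row $i$ of $\nabla^2F(x)$ sum to at most $kb_i$. For $h,z\in[-1,1]^U$, the values of the associated quadratic form thus differ by at most $(2k/\kappa)\|h-z\|_\pi$. Take $\sigma_0$ small and $t=O(\vartheta)$ large in~\eqref{eq:located}, and scale the resulting vector by $e^{-t}$. This shows that the form takes a value at least $\kappa e^{-2t}b(U)/2$ on $Z(c)$.

Write the form in the variables $u_{ij}$ that define $Z(c)$. The degrees of $c$ are at most one, so the absolute values of its coefficients sum to at most $kb(U)$. Lemma~\ref{lem:cube} finds $z\in Z(c)$ with $z^\top\nabla^2F(x)z\ge\mu b(U)$, for a rational $\mu=e^{-O(\vartheta)}\le1$.

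For $0\le\eta\le1$, both points $x\pm\eta z$ are feasible. The odd Taylor terms cancel in their average. Each edge has at most $2^k$ further terms of order four or more, and the edges meeting $U$ weigh at most $b(U)$. Hence
\[
 \tfrac12\bigl(F(x+\eta z)+F(x-\eta z)\bigr)\ge F(x)+\bigl(\eta^2\mu/2-2^k\eta^4\bigr)b(U).
\]
Take $\eta=\mu/2^{k+2}$ and keep the better point. It gains at least $\eta^2\mu\,b(U)/4$.
\end{proof}

\section{A strict improvement of the coverage factor}\label{sec:coverage}
We now show that the hypotheses of Section~\ref{sec:field} hold whenever the baseline is nearly tight. Implied constants in this section depend only on $k$. Put
\[
 g(s)=1-(1-s/k)^k,\qquad G(x)=\sum_ew_e\,g(x(e)),\qquad \alpha=\alpha_k=g(1).
\]
On $[0,k]$ we have $0\le g'\le1$ and $-1\le g''\le0$. The arithmetic--geometric mean inequality gives $G\le F$, and monotonicity gives $G(\one_S)\ge\alpha f(S)$.

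The following estimate describes the near-equality cases on one edge. The integer $m$ will be the number of its elements in an optimal set. For $x\in[0,1]^k$ with coordinate sum $s$, define
\[
 \rho_0(x)=s,\qquad \rho_1(x)=\max_i|x_i-1/k|,\qquad \rho_m(x)=1\quad(2\le m\le k).
\]

\begin{lemma}[Edgewise stability]\label{lem:edge}
For every $m\in\{0,\dots,k\}$ and $x\in[0,1]^k$,
\[
 1-\prod_i(1-x_i)-2g(s)+2g\Bigl(\frac{s+m}2\Bigr)-\alpha\one[m\ge1]\ \ge\ \Omega\bigl(\rho_m(x)^2\bigr).
\]
\end{lemma}
\begin{proof}
The left side is the sum of three nonnegative terms,
\[
 \Bigl[1-\prod_i(1-x_i)-g(s)\Bigr]
 +\Bigl[2g\Bigl(\frac{s+m}2\Bigr)-g(s)-g(m)\Bigr]
 +\bigl[g(m)-\alpha\one[m\ge1]\bigr].
\]
For $m\ge2$, the third is at least $g(2)-g(1)>0$. For $m\le1$, the second vanishes only at $s=m$, and $g''(m)<0$. By Taylor expansion and compactness it is $\Omega((s-m)^2)$. This settles $m=0$.

For $m=1$, the first two terms vanish together only at $x=\one/k$. Near that point the first equals $\frac12(1-1/k)^{k-2}\sum_i(x_i-s/k)^2+O(\rho_1(x)^3)$. The sum thus has a positive definite Hessian at its only zero. Compactness completes the proof.
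\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Apply Section~\ref{sec:light}. For the analysis, scale the weights so that $\OPT=1$, and fix an optimal set $S^*$. Conditional-gradient steps~\cite{Jaggi13} find $x^0\in P(M)$ within $\delta$ of the maximum of $G$. Define
\[
 U=\{i:x_i^0\ge1/(2k)\},\qquad \pi_i=g'(1)b_i\quad(i\in U).
\]
Here $1/e\le g'(1)=(1-1/k)^{k-1}\le1$. Run Proposition~\ref{prop:field} on the restriction of $G$ to $U$, and run Lemma~\ref{lem:step} on every listed pair. Round $x^0$, all listed means, and all improved points, and return the best set.

Suppose that all these points have $F<\alpha+\delta$. Then $\max_{P(M)}G\le\alpha+2\delta$. Pad each edge to size $k$ with coordinates equal to zero, and write $\rho_e(x)$ for $\rho_{|e\cap S^*|}$ evaluated on it. Sum Lemma~\ref{lem:edge} over the edges. The midpoint of $x$ and $\one_{S^*}$ is feasible, so
\begin{equation}\label{eq:stability}
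 \sum_ew_e\rho_e(x)^2=O\bigl(F(x)-2G(x)+\alpha+4\delta\bigr)\qquad(x\in P(M)).
\end{equation}
Since $G(x^0)\ge\alpha-\delta$, the right side is $O(\delta)$ at $x^0$.

Call $e$ a \emph{core edge} if $|e|=k$, $e\subseteq U$, and $|e\cap S^*|=1$. Every other edge meeting $U\cup S^*$ has $\rho_e(x^0)\ge1/(2k)$. Those edges therefore have total weight $O(\delta)$. It follows that the core edges weigh $1-O(\delta)$ and that $b(U)=k\pm O(\delta)$.

Put $I=S^*\cap U$. The core edges give $G(\one_I)\ge\alpha-O(\delta)$. Only the other edges contribute to $\partial_iG(\one_I)-\pi_i$, so these differences have total absolute value $O(\delta)$ on $U$. Finally,
\[
 -z^\top\nabla^2G\,z\le\sum_ew_ez(e)^2\le k\sum_ib_iz_i^2 .
\]
Thus Proposition~\ref{prop:field} applies with $L=3k$ and $\sigma=\Theta(\sqrt\delta)$. Its distinguished mean $x$ has $G(x)\ge\alpha-O(\vartheta\sigma)$. By~\eqref{eq:stability}, $\sum_ew_e\rho_e(x)^2=O(\vartheta\sigma)$.

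Let $h=\one_I-x$. A core edge contributes to $h^\top\nabla^2F(x)h$ its weight times a fixed polynomial in its $k$ coordinates. When they all equal $1/k$, this polynomial has value
\[
 (1-1/k)^{k-2}\Bigl(\sum_{i\in e}h_i^2-h(e)^2\Bigr)=(1-1/k)^{k-1}.
\]
In general its value differs from this by $O(\rho_e(x))$. The remaining edges contribute $O(\delta)$ in absolute value, because $h$ is supported on $U$. By Cauchy--Schwarz,
\[
 h^\top\nabla^2F(x)h\ge(1-1/k)^{k-1}-O(\sqrt{\vartheta\sigma})\ge1/3
\]
once $\vartheta\sigma$ is small. Lemma~\ref{lem:step}, with $\kappa=1/(6k)$, gives a point with
\[
 F(x')\ge G(x)+e^{-C\vartheta}\ge\alpha-O(\vartheta\sqrt\delta)+e^{-C\vartheta}.
\]

The constant $C$ does not depend on $\delta$. Choose a rational $\delta$ within a factor two of $e^{-C'\vartheta}$, with $C'=C'(k)$ sufficiently large. The last bound then exceeds $\alpha+\delta$, a contradiction. Hence some candidate has $F\ge\alpha+\delta$. Preprocessing and finite precision (Appendix~\ref{app:precision}) each cost at most $\delta/4$.
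\end{proof}

\section{Models from presentations}\label{sec:models}
A presentation has a natural model whose coefficients count matchings. Its defect is small when those counts are singly exponential. We show that this is the case whenever some regular degree is excluded.

For a presentation $H$, write $M[H]$ for its transversal matroid. The \emph{support} of a matrix is the presentation with columns as elements, rows as slots, and nonzero entries as edges. Regular graphs are understood to be nonempty.

\begin{lemma}[Coefficient bound]\label{lem:ratio}
A model on $m$ elements with $1\le a_B\le e^\Lambda$ has defect at most $\Lambda+m\ln2$.
\end{lemma}
\begin{proof}
The random basis $\mathbf B$ satisfies
\begin{equation}\label{eq:gibbs}
 \ln p(e^\theta)=\operatorname{entropy}(\mathbf B)+\E\ln a_{\mathbf B}+\theta^\top x(\theta).
\end{equation}
The entropy is at most $m\ln2$, and the left side is at least $\theta(B)$ for every basis $B$.
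\end{proof}

We use the following theorem of Pyber, R\"odl, and Szemer\'edi~\cite{PRS95}; it also follows from the stronger bound in~\cite{JS23}. For each $d\ge1$ there is $K_d$ such that, for all $D\ge2$, a graph with $2m$ vertices, maximum degree at most $D$, and no $d$-regular subgraph has at most $K_dm\log_2D$ edges. Our presentations have no degree bound, so we apply the theorem to unions of random matchings.

\begin{lemma}[Few perfect matchings]\label{lem:matchings}
A bipartite graph with $m$ vertices on each side and no $d$-regular subgraph has at most $2^{(1+4K_d)m}$ perfect matchings.
\end{lemma}
\begin{proof}
Assume a perfect matching exists, and let $y_a$ be the probability that a uniform one contains the edge $a$. For $j\ge1$, the union of $2^j$ independent samples has maximum degree at most $2^j$. It therefore has at most $K_dmj$ edges. An edge with $y_a\le2^{-j}$ lies in the union with probability at least $2^{j-1}y_a$. Hence
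\[
 \sum_{a:\,y_a\le2^{-j}}y_a\le2K_dmj2^{-j}.
\]
Apply subadditivity of entropy to the partners of the $m$ vertices on one side. The binary logarithm of the number of perfect matchings is at most
\[
 \sum_ay_a\log_2(1/y_a)\le\sum_{j\ge0}\ \sum_{a:\,y_a\le2^{-j}}y_a\le m+4K_dm .\qedhere
\]
\end{proof}

Three standard facts supply the polynomials~\cite{COSW04,BBL09}. The multiaffine part of a product of nonzero linear forms with nonnegative coefficients is stable or zero. So is $\det(\sum_it_iv_iv_i^\top)$, for real vectors $v_i$. Setting a variable to zero, or differentiating in a nonnegative direction, takes a stable polynomial to a stable or zero polynomial.

\begin{proposition}[Matching and determinant models]\label{prop:models}
Let $K\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If every subgraph of $H$ with $m$ vertices on each side has at most $K^m$ perfect matchings, then $M[H]$ is $\ln(2K)$-modelled, with randomized evaluation.
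\item If every $m\times m$ minor of an integer matrix has absolute value at most $K^m$, then its column matroid over $\Q$ is $\ln(2K^2)$-modelled, with deterministic evaluation.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $Y\subseteq X$ and a basis $J$ of $Y$. We first build a model of $M|X$. Differentiating in the variables of $J$ and setting those of $Y\setminus J$ to zero then gives a model of $(M|X)/Y$, with coefficients $a_{B\cup J}$.

For (a), keep only the $r(X)$ slots covered by one maximum matching of $X$. By the Mendelsohn--Dulmage theorem~\cite{Sch03}, every basis of $M|X$ can be matched onto these slots. Take the multiaffine part of
\[
 \prod_{\text{kept slots }s}\ \sum_{i\in X:\,i\sim s}t_i .
\]
Its support is the set of bases, and its coefficients count perfect matchings. They lie in $[1,K^{|X|}]$, so Lemma~\ref{lem:ratio} applies.

To evaluate the model of the minor, form the incidence matrix between the kept slots and $J\cup(X\setminus Y)$. Multiply column $i\in X\setminus Y$ by $t_i$. Make the matrix square by appending $h$ rows equal to $\one_{X\setminus Y}$. Its permanent is $h!$ times the required value. Nonnegative permanents have a fully polynomial randomized approximation scheme~\cite{JSV04}.

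For (b), keep $r(X)$ rows that preserve the rank of the columns in $X$, and let $v_i$ be the shortened columns. By Cauchy--Binet, the coefficients of $\det(\sum_{i\in X}t_iv_iv_i^\top)$ are squared maximal minors. The nonzero ones lie in $[1,K^{2|X|}]$. To evaluate the model of the minor, give all variables of $J$ a common value $s$, set those of $Y\setminus J$ to zero, and interpolate the coefficient of $s^{|J|}$.
\end{proof}

\section{Hardness and the presentation dichotomy}\label{sec:hardness}
We construct one presentation in which coordinate sets are bases, while every basis without an influential coordinate becomes nearly constant under noise. We then find an approximate cover of it inside any regular bipartite graph of large degree. Implied constants depend only on $k$.

A unique game is a distribution on constraints $(u,v,\nu)$. Here $u$ is a left vertex, $v$ is a right vertex, and $\nu$ permutes $[R]$. A labeling $\ell$ satisfies the constraint when $\nu(\ell(v))=\ell(u)$. A gap problem is \emph{Unique-Games-hard} if, for some $\xi>0$ and every fixed $R$, distinguishing games of value at least $1-\xi$ from games of value at most $\xi$ reduces to it in polynomial time.

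\subsection{A presentation that tests for coordinates}
Let $\Omega=\Z_k^R$ carry the uniform measure, and fix $d\ge2$. A map $\psi:[R]\to[d]$ has blocks $J_j=\psi^{-1}(j)$. The presentation $\Gamma$ has elements $(\psi,y,s)$ and slots $(\psi,y)$, for all $\psi$, $y\in\Omega$, and $s\in\Z_k$. Its edges are
\[
 (\psi,y,s)\sim(\psi,\,y+s\one_{J_j}),\qquad j\in[d].
\]
Every element has degree at most $d$.

For $\ell\in[R]$, let $S_\ell$ consist of the elements with $y_\ell=0$. Choosing $j=\psi(\ell)$ matches $S_\ell$ onto all slots. An element with $s=0$ has no other neighbor, and the other neighbors of an element of $S_\ell$ with $s\ne0$ have $\ell$th coordinate zero. Thus the incidence matrix of $S_\ell$ has the form
\begin{equation}\label{eq:triangular}
 \begin{pmatrix}\mathrm{Id}&*\\0&\mathrm{Id}\end{pmatrix},
\end{equation}
with this matching on the diagonal. In particular $S_\ell$ is also linearly independent, over every field.

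For a basis of $M[\Gamma]$, let $a(y)$ be the fraction of pairs $(\psi,s)$ selected at $y$. Every slot is matched to one selected element. Therefore $\E a=1/k$, and every $\varphi:\Omega\to\R$ satisfies
\begin{equation}\label{eq:transport}
 \E\bigl[(a-1/k)\varphi\bigr]\le\E_{\psi,y}\max_{s,j}\bigl|\varphi(y+s\one_{J_j})-\varphi(y)\bigr| .
\end{equation}
Call any $a:\Omega\to[0,1]$ with these two properties \emph{admissible}. Averaging and permuting coordinates preserve admissibility.

Let $T$ be the noise operator that resamples each coordinate with probability $\epsilon\in(0,1)$. Put $\nabla_{\ell,s}\varphi(y)=\varphi(y+se_\ell)-\varphi(y)$ and $K=k/\epsilon$. For $a:\Omega\to[0,1]$, every $y$, and any shifts $s_\ell$,
\begin{equation}\label{eq:bessel}
 \sum_\ell\bigl(\nabla_{\ell,s_\ell}Ta(y)\bigr)^2\le K.
\end{equation}
Indeed, shifting coordinate $\ell$ multiplies the law of the noisy point $y'$ by $1+\chi_\ell(y'_\ell)\le K$. The functions $\chi_\ell$ are independent, with mean zero and second moment at most $K$. The $\ell$th difference is $\E[a\chi_\ell]$, so Bessel's inequality gives~\eqref{eq:bessel}.

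Define $\Inf_\ell(a)=\sum_s\|\nabla_{\ell,s}Ta\|_2^2$. This quantity is convex in $a$ and at most $k$. Its sum over $\ell$ is at most $kK$.

A function with small influences changes little along all $d$ blocks at once. Inequality~\eqref{eq:transport} then leaves it almost no variance after noise.

\begin{lemma}[Flatness without influential coordinates]\label{lem:flat}
There is $\iota=\iota(k,\epsilon,d)>0$, independent of $R$, such that every admissible $a$ with all influences at most $\iota$ satisfies
\[
 \|Ta-1/k\|_2^2=O\bigl((\epsilon^2d)^{-1/4}\bigr).
\]
\end{lemma}
\begin{proof}
Take $\varphi=T^2a$ in~\eqref{eq:transport}. The left side becomes $\|Ta-1/k\|_2^2$. Each block is distributed as a set $J$ containing every coordinate independently with probability $1/d$. Split
\[
 \varphi(y+s\one_J)-\varphi(y)=m_s(y)+X,\qquad m_s(y)=\E_J\varphi(y+s\one_J)-\varphi(y).
\]
A character depending on $l$ coordinates is changed by the shift with probability at most $l/d$. Jensen's inequality and Parseval's identity give
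\[
 \|m_s\|_2^2\le\max_{l\ge0}\frac{4l(1-\epsilon)^{4l}}d\le\frac1{\epsilon d}.
\]

Fix $y$ and $s$. Let $D_\ell X$ be the difference between the values of $X$ with $\ell\in J$ and with $\ell\notin J$. By~\eqref{eq:bessel}, $\sum_\ell(D_\ell X)^2\le K$ pointwise. The Efron--Stein inequality gives $\E X^2\le K/d$. Apply it also to $X^2$, using $|D_\ell(X^2)|\le|D_\ell X|(2|X|+|D_\ell X|)$. This yields
\[
 \E X^4=(\E X^2)^2+\Var(X^2)\le\frac{9K^2}{d^2}+\frac2d\sum_\ell\E(D_\ell X)^4 .
\]
Average over $y$, and bound the maximum of the fourth powers by their sum over $s$ and $j$. The right side of~\eqref{eq:transport} is at most
\begin{equation}\label{eq:fourth}
 \frac k{\sqrt{\epsilon d}}+\Bigl(\frac{9kK^2}d+2\sum_{\ell,s}\|\nabla_{\ell,s}\varphi\|_4^4\Bigr)^{1/4}.
\end{equation}

By hypercontractivity~\cite[Chapter~10]{OD14}, some $p\in(2,4]$, depending only on $k$ and $\epsilon$, satisfies $\|Th\|_p\le\|h\|_2$ for all $h$. Shifts commute with $T$, and $|\nabla_{\ell,s}\varphi|\le1$. Hence
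\[
 \sum_{\ell,s}\|\nabla_{\ell,s}\varphi\|_4^4
 \le\sum_{\ell,s}\|\nabla_{\ell,s}Ta\|_2^p\le kK\iota^{(p-2)/2}.
\]
Choose $\iota$ so that this is at most $K^2/d$, and substitute in~\eqref{eq:fourth}.
\end{proof}

\begin{proposition}[Bounded-degree hardness]\label{prop:hard}
For each $d\ge2$, it is Unique-Games-hard to distinguish
\[
 \OPT\ge1-O(d^{-1/10})\qquad\text{from}\qquad\OPT\le\alpha_k+O(d^{-1/10})
\]
for $k$-coverage of total weight one under direct sums of $M[\Gamma]$. In the first case the bound is attained by choosing one set $S_\ell$ in each copy.
\end{proposition}
\begin{proof}
Choose a rational $\epsilon\in[d^{-1/10}/2,d^{-1/10}]$. Take one copy of $\Gamma$ for each right vertex $v$ and each $t\in\Z_k$. The weight of an edge is its probability in the following experiment.

Draw $u$ from its marginal distribution and draw $y\in\Omega$ uniformly. Independently for each $t\in\Z_k$, draw a constraint $(u,v_t,\nu_t)$ conditioned on $u$, a noisy copy $y^t$ of $y+t\one$, and uniform $\psi_t,s_t$. The edge contains the element $(\psi_t,y^t\circ\nu_t,s_t)$ of copy $(v_t,t)$, for each $t$.

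Given a labeling of value at least $1-\xi$, select $S_{\ell(v)}$ in every copy $(v,t)$. Exactly one $t$ has $y_{\ell(u)}+t=0$. The edge is covered if the constraint for this $t$ is satisfied and the noise leaves that coordinate alone. The value is at least $1-\xi-\epsilon$.

Conversely, fix a basis, with density $a_{v,t}$ in copy $(v,t)$. The functions $a_{u,t}(y)=\E_{(v,\nu)\mid u}\,a_{v,t}(y\circ\nu)$ are admissible. Replacing one factor at a time by $1-1/k$ bounds the covered weight:
\begin{equation}\label{eq:sound}
 1-\E_{u,y}\prod_t\bigl(1-Ta_{u,t}(y+t\one)\bigr)\le\alpha_k+\sum_t\E_u\|Ta_{u,t}-1/k\|_2 .
\end{equation}

Suppose that, for some $t$, the function $a_{u,t}$ has an influence above $\iota$ with probability at least $\epsilon$ over $u$. Label each such $u$ by an influential coordinate $\ell$. By convexity, $\Inf_{\nu^{-1}(\ell)}(a_{v,t})\ge\iota/2$ for at least an $\iota/(2k)$ fraction of the constraints at $u$. Each $v$ has at most $2kK/\iota$ coordinates with influence that large; label it by a random one. The expected value of this labeling is at least $\epsilon\iota^2/(4k^2K)$.

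Take $\xi$ below both this number and $\epsilon$. Neither depends on $R$. For a game of value at most $\xi$, Lemma~\ref{lem:flat} then bounds~\eqref{eq:sound} by $\alpha_k+O(\epsilon+(\epsilon^2d)^{-1/8})=\alpha_k+O(d^{-1/10})$.
\end{proof}

\subsection{Transfer to arbitrary regular presentations}
A class with large regular degrees need not contain $\Gamma$ itself. It does contain a graph that behaves like many interlaced copies of $\Gamma$, and that is enough.

\begin{lemma}[Approximate covers]\label{lem:cover}
Fix a presentation $\Gamma$ and $\epsilon>0$. If $D$ is sufficiently large, every $D$-regular presentation has a subgraph $\Gamma'$ of the following form. Each vertex of $\Gamma$ is replaced by a fiber of $m\ge1$ vertices on the same side. Each edge of $\Gamma$ is replaced by a matching of size at least $(1-\epsilon)m$ between its two fibers.
\end{lemma}
\begin{proof}
Let the regular graph have $N\ge D$ vertices on each side. Number the vertices on each side of $\Gamma$ by distinct labels in a set $[h]$. Give each vertex of the regular graph an independent uniform label. Call a vertex typical if it has $(1\pm\epsilon/4)D/h$ neighbors of every label.

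By the Chebyshev and Markov inequalities, some labeling has $(1+o(1))N/h$ vertices of each label on each side, and $o(N)$ atypical vertices. The error terms are uniform as $D\to\infty$. The typical vertices of two opposite label classes then span at least $(1-\epsilon/4-o(1))ND/h^2$ edges, with maximum degree at most $(1+\epsilon/4)D/h$. K\H{o}nig's edge-coloring theorem gives a matching of size at least $(1-\epsilon/2-o(1))N/h$ between them.

Keep one such matching for each edge of $\Gamma$. Discard the unused label classes and trim the others to a common size.
\end{proof}

\subsection{The classification}
The matching count and the approximate cover apply under complementary hypotheses. Together they leave no monotone class undecided.

\begin{theorem}[Regular-subgraph dichotomy]\label{thm:dichotomy}
Fix $k\ge2$ and a monotone class $\mathcal H$. Consider $k$-coverage under $M[H]$, where $H\in\mathcal H$ is part of the input.
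\begin{enumerate}[label=(\alph*)]
\item If $\mathcal H$ contains no $d$-regular graph for some $d\ge1$, then a randomized polynomial-time algorithm attains $\alpha_k+\delta$, where $\delta=\delta(k,d)>0$.
\item If $\mathcal H$ contains a $d$-regular graph for every $d$, then for every $\varepsilon>0$ it is Unique-Games-hard to distinguish $\OPT\ge1-\varepsilon$ from $\OPT\le\alpha_k+\varepsilon$ on instances of total weight one.
\end{enumerate}
Both statements also hold for the column matroids over $\Q$ of given $\{0,\pm1\}$ matrices with support in $\mathcal H$. For these, the algorithm is deterministic.
\end{theorem}
\begin{proof}
For (a), no member of $\mathcal H$ has a $d$-regular subgraph. Combine Lemma~\ref{lem:matchings}, Proposition~\ref{prop:models}, and Theorem~\ref{thm:model}. For matrices, note that the absolute value of a minor is at most the number of perfect matchings in its support.

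For (b), apply Proposition~\ref{prop:hard} with large $d$. For fixed $R$ the graph $\Gamma$ is fixed, and Lemma~\ref{lem:cover} gives a fixed $\Gamma'\in\mathcal H$ for any small $\epsilon$. Replace each copy of $\Gamma$ by $\Gamma'$. The resulting presentation lies in $\mathcal H$. Replace each element of each coverage edge by an independent uniform member of its fiber, splitting the edge weight accordingly. This takes polynomial time.

Let $S'$ be independent in the new instance, and let $x_i$ be the fraction of fiber $i$ that it contains. A matching of $S'$, divided by $m$, projects to a fractional matching of the old presentation. So $x$ lies in the old independence polytope. The value of $S'$ equals $F(x)$, which is at most the old optimum by pipage rounding.

In the other direction, the matching of $S_\ell$ lifts to a matching that covers at least a $1-\epsilon$ fraction of every fiber over $S_\ell$. The completeness value thus decreases by at most a factor $1-\epsilon$.

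For matrices, use the zero-one incidence matrix of the new presentation. Linearly independent sets can be matched, so soundness is unchanged. The rows and columns of the lifted matching still have the form~\eqref{eq:triangular}, so completeness is unchanged.
\end{proof}

\begin{corollary}[The rate in the element degree]\label{cor:rate}
For every $k\ge2$ there is $C$ such that the following holds for all $d\ge2$. Under presentations with element degrees at most $d$, the factor $\alpha_k+d^{-C}$ is attainable in randomized polynomial time, and the factor $\alpha_k+Cd^{-1/10}$ is Unique-Games-hard whenever it is below one. The same holds for rational $\{0,\pm1\}$ matrices with at most $d$ nonzero entries per column.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:models} applies with $K=d$ and gives $\vartheta=O(\log d)$. Use Theorem~\ref{thm:model}. Hardness follows from Proposition~\ref{prop:hard} and~\eqref{eq:triangular}.
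\end{proof}
In particular, the exponential dependence on $\vartheta$ in Theorem~\ref{thm:model} is necessary if Unique Games is hard.

\section{Consequences and limits of the criterion}\label{sec:consequences}
The dichotomy concerns classes closed under deleting presentation edges. A class without that closure can be easy despite having dense presentations; uniform matroids are an example. The defect also handles such cases, and it can be combined with information about the coverage graph.

\subsection{Laminar matroids}
A laminar matroid imposes a capacity on each set of a laminar family. The natural model can have superexponential coefficients, so Lemma~\ref{lem:ratio} is too weak. We use instead that each coefficient is a product of affine functions.

\begin{proposition}[Laminar models]\label{prop:laminar}
A laminar matroid, given by its family and capacities, is $5$-modelled with deterministic evaluation. Hence $k$-coverage under laminar matroids has a deterministic polynomial-time factor $\alpha_k+\delta_k$ with $\delta_k>0$.
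\end{proposition}
\begin{proof}
Deletion preserves a laminar description, and contracting an independent set only lowers capacities. It suffices to model one laminar matroid on a set $U$ of size $m$. Add $U$ to the family.

The nullity $|S|-r(S)$ is superadditive on disjoint sets. We can therefore attach tokens to the members of the family so that exactly $|S|-r(S)$ tokens belong to members contained in each member $S$. There are at most $m$ tokens. List their sets $S_1,S_2,\dots$ by nondecreasing size, and put
\[
 p=\prod_l\Bigl(\sum_{i\in S_l}\partial_i\Bigr)\prod_{i\in U}t_i,\qquad
 h_l(x)=|S_l|-x(S_l)-\#\{l'<l:S_{l'}\subseteq S_l\}.
\]
For $|B|=r(U)$, the coefficient $a_B$ counts bijections from tokens to $U\setminus B$ that send token $l$ into $S_l$. When tokens are assigned in order, token $l$ has $h_l(\one_B)$ choices. All these numbers are positive exactly when $|B\cap S|\le r(S)$ for every member $S$. Thus $p$ is a model with $a_B=\prod_lh_l(\one_B)$. Dynamic programming over the family, recording $|B\cap S|$, evaluates it.

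Fix $\theta$ and a basis $B$, and put $x=x(\theta)$ and $y=(x+\one_B)/2$. Then $h_l(y)\ge\max\{1,h_l(x)/2\}$. The constraints $v\in[0,1]^U$, $v(U)=r(U)$, and $v(S)\le\lceil y(S)\rceil$ for members $S$ define an integral polytope containing $y$. Its vertices are bases. Some basis $B'$ therefore satisfies
\[
 \theta(B')\ge\theta^\top y,\qquad h_l(\one_{B'})\ge\lfloor h_l(y)\rfloor\ge h_l(x)/4 .
\]
Bound $p(e^\theta)$ below by the term of $B'$, and above by~\eqref{eq:gibbs} and Jensen's inequality:
\[
 \sum_l\ln h_l(x)-m\ln4+\theta^\top y\le\ln p(e^\theta)\le m\ln2+\sum_l\ln h_l(x)+\theta^\top x .
\]
Hence $\theta^\top(\one_B-x)\le2m\ln8<5m$.
\end{proof}
Proposition~\ref{prop:models}(b) likewise covers dense matrices with small minors, including all totally unimodular matrices.

\subsection{Improving the spectral factor}
Let $k=2$, let $A$ be the weighted adjacency matrix, and let $D=\diag(b)$. Then $F(x)=b^\top x-\frac12x^\top Ax$ and $-D\preceq A\preceq D$. For rational $u,\tau\in(0,1]$, suppose we are given rational $\kappa_j>0$ and vectors $v_j$ with
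\begin{equation}\label{eq:cert}
 A\preceq uD,\qquad \Pi=\sum_{j=1}^q\kappa_jv_jv_j^\top\preceq D,\qquad Q:=A+\tau D+\Pi\succeq0 .
\end{equation}
From such a certificate, \cite{R26a} obtains the factor $\alpha-\varepsilon$, where $\alpha=1-u\tau/[2(u+\tau)]$. Connected bipartite graphs with normalized gap at least $1/2$ have $(u,\tau,q)=(1,1/2,1)$ and $\alpha=5/6$. That paper leaves this value unimproved. It can be improved under every matroid of bounded defect.

\begin{theorem}[Strict spectral improvement]\label{thm:spectral}
Fix $u,\tau$, and $\vartheta$. Given~\eqref{eq:cert} and a $\vartheta$-modelled matroid, the factor $\alpha+e^{-C(u,\tau)\vartheta}$ is attainable in time $(2+q)^{O(q)}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
Implied constants now depend on $u,\tau$. Section~\ref{sec:light} passes to principal submatrices and so preserves~\eqref{eq:cert}. Normalize $\OPT=1$, and let $y$ be the indicator of an optimal basis $S^*$. Write $\Pi_a(x)=\frac12\sum_j\kappa_j(v_j^\top x-a_j)^2$. Section~4 of~\cite{R26a} constructs $(2+q/\delta)^{O(q)}$ centers $a$ such that every basis has $\Pi_a\le\delta$ for one of them. Try all centers, and consider one with $\Pi_a(y)\le\delta$.

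Put $\lambda=u/(u+\tau)$ and $G(x)=b^\top x-\frac\lambda2x^\top(A+\tau D)x-\lambda\Pi_a(x)$. Its Hessian is $-\lambda Q$. If $w(S)$ is the weight of the two-element edges inside $S$, direct expansion gives
\begin{align}
 F(x)-G(x)&=\tfrac{1-\lambda}2x^\top(uD-A)x+\lambda\Pi_a(x),\label{eq:FG}\\
 G(\one_S)&=\alpha f(S)+(1-\lambda)(1-u/2)w(S)-\lambda\Pi_a(\one_S),\label{eq:GS}\\
 G\bigl(\tfrac{x+x'}2\bigr)&=\tfrac12\bigl(G(x)+G(x')\bigr)+\tfrac\lambda8(x-x')^\top Q(x-x').\label{eq:mid}
\end{align}

Proceed as in Section~\ref{sec:coverage}, starting from a $\delta$-maximizer $x^0$ of $G$ on $P(M)$. Suppose all candidates have $F<\alpha+\delta$, so that $\max_{P(M)}G\le\alpha+2\delta$. The three identities show that each of
\[
 w(S^*),\qquad (x^0)^\top(uD-A)x^0,\qquad (y-x^0)^\top\Pi(y-x^0),\qquad (y-x^0)^\top Q(y-x^0)
\]
is $O(\delta)$. Write $\|z\|_*^2=z^\top D^{-1}z$. For $0\preceq R\preceq3D$ we have $\|Rz\|_*^2\le3z^\top Rz$. Hence the vector
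\[
 (A+\tau D)y-(u+\tau)Dx^0=(Q-\Pi)(y-x^0)-(uD-A)x^0
\]
has $\|\cdot\|_*^2=O(\delta)$. Let $U=\{i:x^0_i\ge\tau/4\}$. For $i\in S^*\setminus U$, coordinate $i$ of this vector is at least $\tau b_i/2$. So $b(S^*\setminus U)=O(\delta)$. Also $1-O(\delta)\le b(U)\le8/\tau$, since $b^\top x^0\le2$.

Put $I=S^*\cap U$. Then $\Pi_a(\one_I)\le2\Pi_a(y)+b(S^*\setminus U)=O(\delta)$, and~\eqref{eq:GS} gives $G(\one_I)\ge\alpha-O(\delta)$. We have
\[
 \nabla G(\one_I)=b-\lambda(A+\tau D)\one_I-\lambda\nabla\Pi_a(\one_I),
\]
where $\|\nabla\Pi_a\|_*^2\le2\Pi_a$ and $\sum_{i\in I}(A\one_I)_i=2w(I)$. On $U$, this gradient is therefore within $\ell_1$-distance $O(\sqrt\delta)$ of the box $\prod_i[(1-\lambda)b_i,b_i]$. By~\eqref{eq:mid}, it is also within $O(\sqrt\delta)$ of $\nabla G(x^0)$. Let $\pi$ be $\nabla G(x^0)$ clipped to the box. Proposition~\ref{prop:field} applies with $L=3/(1-\lambda)$ and $\sigma=\Theta(\sqrt\delta)$.

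Let $x$ be its distinguished mean and $h=\one_I-x$. By~\eqref{eq:FG} and~\eqref{eq:mid}, both $x^\top(uD-A)x$ and $h^\top Qh$ are $O(\vartheta\sigma)$. But $\one_I^\top(uD-A)\one_I\ge u-O(\delta)$ and $0\preceq uD-A\preceq2D$. For small $\vartheta\sigma$, the triangle inequality gives $h^\top Dh\ge u/3$. Thus
\[
 h^\top\nabla^2F\,h=-h^\top Ah\ge\tau h^\top Dh-h^\top Qh\ge u\tau/4 .
\]
Lemma~\ref{lem:step} yields a point of value at least $\alpha-O(\vartheta\sqrt\delta)+e^{-O(\vartheta)}$. A sufficiently small $\delta=e^{-O(\vartheta)}$ gives a contradiction, as before.
\end{proof}

\section{Dependencies and scope}
The algorithmic theorems use only the published results stated where they are needed, together with the projection grid of~\cite{R26a} in Theorem~\ref{thm:spectral}. The reductions from Unique Games are proved here. Reading them as NP-hardness relies on the preprint~\cite{UGT26}, which is not re-examined. No argument depends on computation.

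\paragraph{Scope of the classification.}
Theorem~\ref{thm:dichotomy} decides whether the pipage factor is optimal for a monotone class. On the algorithmic side it does not identify the best constant, and Corollary~\ref{cor:rate} leaves the exponent of $d$ open. The matrix hardness holds over every field, but the determinant model needs characteristic zero. Sparse matrices over finite fields and general minor-closed classes of matroids are not classified. Unlike the algorithm of~\cite{R26a}, ours does not return an upper bound certifying its factor.

\medskip
\noindent\textbf{Declaration.} This manuscript was prepared by an AI system and has not been refereed.

\appendix
\section{Quadratic optimization and finite precision}\label{app:precision}
This appendix supplies the subroutine of Lemma~\ref{lem:step}. It also replaces exact means and covariances by rational estimates.

\subsection{A quadratic form on the cube}
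We include the short truncation argument of~\cite{CW04,AN06} because our forms have nonzero diagonals.

\begin{lemma}[Truncated semidefinite rounding]\label{lem:cube}
Let $Q$ be rational and symmetric with $\sum_{a,b}|Q_{ab}|\le1$, and let $\mu>0$ be rational. If $u^\top Qu\ge\mu$ for some $u\in[-1,1]^m$, then a deterministic polynomial-time algorithm finds a point of the cube with value at least $\mu^3/64$.
\end{lemma}
\begin{proof}
Semidefinite programming gives rational vectors $v_a$ of norm at most one with $\sum Q_{ab}v_a^\top v_b\ge\mu/2$. Let $X_a$ be the inner product of $v_a$ with a common vector of four-wise independent uniform signs. Then $\E X_aX_b=v_a^\top v_b$ and $\E X_a^4\le3$.

Let $Y_a$ be $X_a$ clipped to $[-\Theta,\Theta]$, where $\Theta=4/\mu$. Since $|X_a-Y_a|\le X_a^2/(4\Theta)$, we have $\|X_a-Y_a\|_2\le1/(2\Theta)$. Hence $|\E X_aX_b-\E Y_aY_b|\le1/\Theta$, and $\E Y^\top QY\ge\mu/4$. The point $Y/\Theta$ has expected value at least $\mu^3/64$. Enumerate a polynomial-size sample space for the signs.
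\end{proof}

\subsection{Estimated marginals}
The probability that a random basis avoids one or two given elements is a ratio of two values of the model, with the corresponding variables set to zero in the numerator. Means and covariances can thus be estimated within $\xi$ in time polynomial in the input length, $\|\theta\|_\infty$, and $1/\xi$. Repetition makes all randomized estimates correct with high probability.

Under~\eqref{eq:promise}, the Hessian bound gives $|\partial_iG|=O(W)$ on the cube. The fields therefore satisfy $\|\theta\|_\infty=O(W/(\sigma\min_i\pi_i))$, which is polynomial after Section~\ref{sec:light}. If the promise fails, the procedure is stopped at its time bound.

The iterate $y$ in Proposition~\ref{prop:field} is a known convex combination of exact means. It is never stored exactly. An entrywise error $\xi$ in $y$ changes each partial derivative of $G$ by at most $LW\xi$. Inverse-polynomial estimates therefore suffice to choose a short rational field satisfying~\eqref{eq:choose}, and the proof applies to the exact iterates.

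In Lemma~\ref{lem:step}, compute with estimates of $x$ and $c$ that have entrywise error $\xi$. For any chosen coefficients $u_{ij}$, the computed point is within $n\xi$, in each coordinate, of the exact feasible point $x\pm\eta z$. Subtract $n\xi$ from every coordinate and take positive parts. The result is dominated by the exact point, so it lies in $P(M)$. Treat the listed means in the same way. Every value of $F$ or of the quadratic form changes by at most $n^{O(1)}\xi\,b(U)$. An inverse-polynomial $\xi$ makes this smaller than any required constant multiple of $\OPT$.

\end{document}
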